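\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\Rcr}{R_{\rm cr}}
\newcommand{\Rl}{R_{\rm list}}
\newcommand{\eps}{\bar{\varepsilon}}
\newcommand{\nn}[1]{\left|\mkern-1.5mu\left|\mkern-1.5mu\left|#1\right|\mkern-1.5mu\right|\mkern-1.5mu\right|}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}

\begin{document}

\title{On the Auxiliary Function of Classical-Quantum Channels under Random Coding and List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a classical channel, the part $s>1$ of Gallager's auxiliary function $E_0(s)$ describes what random codes achieve under list decoding. The auxiliary function of a classical-quantum channel is known to be concave on this range as well. We prove that it keeps its operational meaning there only if the output states commute. Our results concern the average error probability of i.i.d.\ random codes, with finite input alphabets, finite-dimensional outputs and lists of subexponential size. For every channel we find a single-letter threshold rate. Above it, lists do not improve the random coding exponent, and below it, lists of size two already do. The threshold is strictly smaller than the critical rate unless the outputs commute. For pure-state channels and list sizes tending to infinity, we determine the exponent at all rates but one. It is generated by a second auxiliary function, whose distance from $E_0$ is the deficit in an inequality of Hausdorff--Young type.
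\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a probability distribution $P$ with full support on a finite alphabet $\cX$. Gallager's \emph{auxiliary function} of a classical channel $Q(z|x)$ is
\begin{equation}\label{eq:cE0}
E_0(s)\triangleq-\log\sum_z\Big(\sum_{x}P(x)Q(z|x)^{\frac1{1+s}}\Big)^{1+s},\qquad s\ge0 .
\end{equation}
It generates the random coding and sphere-packing exponents for the input distribution $P$,
\begin{equation}
E_{\rm r}(R)\triangleq\max_{0\le s\le1}\{E_0(s)-sR\},\qquad
E_{\rm sp}(R)\triangleq\sup_{s\ge0}\{E_0(s)-sR\}.
\end{equation}
Since $E_0$ is concave, the two agree above the \emph{critical rate} $\Rcr\triangleq E_0'(1)$, and $E_{\rm sp}$ is finite above $R_\infty\triangleq\lim_{s\to\infty}E_0(s)/s$.

The parameters $s>1$, which govern $E_{\rm sp}$ below the critical rate, are attained by list decoding. Draw $M=\lceil e^{nR}\rceil$ codewords independently from $P^{\otimes n}$, and let the decoder name at most $L$ candidates. Write $\eps_L(n,R)$ for the error probability of the best such decoder, averaged over messages and codebooks. Then \cite[Problem 5.20]{Gal68}
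\begin{equation}\label{eq:gallager}
\eps_L(n,R)\le e^{-n(E_0(s)-sR)},\qquad 0\le s\le L .
\end{equation}
Random codes with long lists therefore approach $E_{\rm sp}$ at every rate. Refs.~\cite{Gal73,Mer14} study the tightness of such bounds for the average code.

A \emph{classical-quantum channel} assigns to each $x\in\cX$ a density operator $W_x$ on a Hilbert space $\cH$, which we take to be finite-dimensional. Its auxiliary function is \cite{BH98,Hol00}
\begin{equation}\label{eq:E0}
E_0(s)\triangleq-\log\Tr\Big[\Big(\sum_xP(x)W_x^{\frac1{1+s}}\Big)^{1+s}\Big],
\end{equation}
and the other quantities are defined as before. We call the channel \emph{commuting} if the $W_x$ commute with each other, in which case it is classical. The range $0\le s\le1$ is now well understood. Following Renes \cite{Ren24} and Li and Yang \cite{LY24}, Cheng and Liu \cite[Theorem 3.2]{CL25} proved
\begin{equation}\label{eq:CL}
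\eps_1(n,R)\le1.102\,M^se^{-nE_0(s)},\qquad0\le s\le1 .
\end{equation}
For $s>1$, Dalai's sphere-packing bound \cite{Dal13} uses $E_0$ in the classical way. Cheng and Hsieh \cite{CH16} extended the concavity of $E_0$ from $[0,1]$, where it was known from Ref.~\cite{FNY06}, to all $s\ge0$. Each $s>1$ is thus the optimal parameter in $E_{\rm sp}$ at the rate $E_0'(s)$. The natural next step would be to carry Eq.~\eqref{eq:gallager} over to this range too.

The closest work that we know is by Dalai, Girardi and Lami \cite{DGL26}, who study zero-error list codes for pure-state channels. They show that such codes do not reach the rate at which the sphere-packing bound diverges for the trine channel, but do reach it for every binary pure-state channel. They do not treat finite error exponents, and their obstruction is confined to pure states.

In this paper we show that the analogy with classical channels stops at $s=1$, and we measure the loss. For lists of subexponential size we prove the following.
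\begin{enumerate}
\item For each $s>1$, Eq.~\eqref{eq:gallager} holds at all rates, even on the exponential scale, only for commuting channels. For every other channel, the exponent of $\eps_L$ is bounded away from $E_{\rm sp}(R)$ at each rate $R_\infty<R<\Rcr$. The bound comes from a single-letter function $\tE_0\le E_0$ (Theorem~\ref{theo:converse}).
\item Every channel has a single-letter threshold $\Rl\le\Rcr$, with equality only for commuting channels. Above $\Rl$, the exponent of $\eps_L$ equals $E_{\rm r}(R)$ whatever the list size. Below $\Rl$, it exceeds $E_{\rm r}(R)$ already for $L=2$ (Theorem~\ref{theo:threshold}).
\item For pure-state channels and list sizes tending to infinity, $\tE_0$ gives the exact exponent, except possibly at the one rate where it jumps to infinity (Theorem~\ref{theo:pure}).
\end{enumerate}
These statements concern the random code ensemble of Eq.~\eqref{eq:gallager}. They are not converse bounds for the best codes.

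Our two coding lemmas are approximate, operator-valued versions of the zero-error arguments in Ref.~\cite{DGL26}: a Cauchy--Schwarz estimate on each list, and the factorization of diagonally dominant matrices \cite{BCPT05}. The idea of treating eigenvectors in order of decreasing eigenvalue is due to Li \cite{Li16}. The inequality $\tE_0\le E_0$ is a relative of Russo's Hausdorff--Young theorem for integral operators \cite{Rus77}, and differentiating such an inequality at the exponent $2$ goes back to Hirschman \cite{Hir57}.

Section~\ref{sec:tools} collects four matrix lemmas. The three theorems are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Technical Tools}\label{sec:tools}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $|A|=(A^\dagger A)^{1/2}$. Powers and logarithms of positive semi-definite operators are taken on their supports. Throughout, $X$ and $Y$ are independent with distribution $P$, or with a power of $P$ when they denote words. For a random matrix $A$, put $\nn{A}_p\triangleq(\E\Tr|A|^p)^{1/p}$.

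\begin{lemm}[Matrix Chernoff bound, a consequence of {\cite[Theorem 1.1]{Tro12}}]\label{lemm:chernoff}
Let $A_i$ be independent random $D\times D$ matrices with $0\preceq A_i\preceq bI$. For $t>0$, with probability at least $1-De^{-t}$,
\begin{equation}
\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\E A_i\Big\|+bt .
\end{equation}
\end{lemm}

\begin{lemm}\label{lemm:interp}
Let $\rho_x\succeq0$ with $\sigma=\E\rho_X$ invertible, and consider either of the two choices
\begin{equation}
K_z=\rho_X^{z/2}\rho_Y^{z/2},\quad\omega=\Tr\sigma^2;\qquad\qquad
K_z=\rho_X^{z/2}\sigma^{-z/2}\rho_Y^{z/2},\quad\omega=\Tr\sigma .
\end{equation}
Then, for every $p>2$ and with $K'_z=dK_z/dz$,
\begin{equation}\label{eq:interp}
\nn{K_{2/p}}_p^p\le\omega,\qquad\qquad
\E\Tr\big[K_1^\dagger K_1'\big]\ge\E\Tr\big[|K_1|^2\log|K_1|\big].
\end{equation}
Each inequality is an equality if and only if the $\rho_x$ commute.
\end{lemm}

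\begin{proof}
For both choices, $\|K_{it}\|\le1$ and $\nn{K_{1+it}}_2^2=\omega$ for real $t$. Fix $0<\theta\le1$, write the polar decomposition of $K_\theta$ as $UH^\theta$, and put
\begin{equation}
F(z)=\E\Tr\big[H^{2-z}U^\dagger K_z\big],\qquad\omega'=F(\theta)=\E\Tr H^2 .
\end{equation}
The function $F$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$, with $|F(it)|\le\omega'$ and $|F(1+it)|\le\sqrt{\omega\omega'}$. The three-lines theorem gives $\omega'\le\omega$. For $\theta=2/p$ this is the first inequality, and equality forces $F\equiv\omega$ by the maximum principle.

For $\theta=1$ we have $|F|\le\omega=F(1)$ on the strip, so $F'(1)$ is real and non-negative. This is the second inequality. If $F'(1)=0$, then again $F\equiv\omega$. Otherwise the leading term $c(z-1)^k$ of $F-\omega$ would have $k\ge2$, and its real part would be positive along some ray into the strip.

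If $F\equiv\omega$, equality in the Cauchy--Schwarz inequality gives $K_z=UH^z$ for $\operatorname{Re}z=1$, and hence for all $z$. Recall that $\Tr A^2B^2-\Tr(AB)^2=\frac12\|AB-BA\|_2^2$ for Hermitian $A,B$. For the first choice, $\|K_2\|_2^2=\|K_1\|_4^4$ reads $\Tr\rho_x^2\rho_y^2=\Tr(\rho_x\rho_y)^2$, so $\rho_x$ and $\rho_y$ commute. For the second choice with $X=Y=x$, the identity $\|K_2\|_1=\|K_1\|_2^2$ reads $\Tr\rho_x^2\sigma^{-1}=\Tr(\rho_x\sigma^{-1/2})^2$. Thus $\sigma$ commutes with each $\rho_x$, and we are back in the first case with the operators $\rho_x\sigma^{-1/2}$.

Conversely, commuting $\rho_x$ give $K_z=K_1^z$, and both equalities follow.
\end{proof}

\begin{lemm}\label{lemm:rotate}
For isometries $a,a':\cG\to\cH$, there is a unitary $U$ on $\cH$ with $Ua'=a$ and $\|U-I\|_2\le\sqrt3\,\|a-a'\|_2$.
\end{lemm}

\begin{proof}
Choose isometries $c,c'$ onto the orthogonal complements of the two ranges with $c^\dagger c'\succeq0$, and let $U=aa'^\dagger+cc'^\dagger$. Then $\|U-I\|_2^2=\|a-a'\|_2^2+\|c-c'\|_2^2$, and
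\begin{equation*}
\|c-c'\|_2^2\le2\Tr\big[I-(c^\dagger c')^2\big]=2\|(a-a')^\dagger c'\|_2^2\le2\|a-a'\|_2^2 .\qedhere
\end{equation*}
\end{proof}

\begin{lemm}\label{lemm:gram}
Fix unit vectors $\psi_x$, $x\in\cX$, and an integer $k$. There is $c_k>0$, independent of $n$, such that every linearly independent family of at most $k$ vectors of the form $\psi_{x_1}\otimes\cdots\otimes\psi_{x_n}$ has Gram matrix $\succeq c_kI$.
\end{lemm}

\begin{proof}
Choose a linear functional $\varphi$ that vanishes on no $\psi_x$, and put $\hat\psi_x=\psi_x/\varphi(\psi_x)$. Let $x_{it}$ be the $t$-th letter of the $i$-th member of the family. Let $F_t$ be the space of tuples $(\chi(\hat\psi_{x_{it}}))_i$, where $\chi$ runs over linear functionals. It contains the all-ones tuple. For a set $\Lambda$ of positions, let $F_\Lambda$ be the span of the entrywise products with one factor from each $F_t$, $t\in\Lambda$. It increases with $\Lambda$, and its dimension is the rank of the family restricted to $\Lambda$.

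Starting from $\Lambda=\emptyset$, add one position at a time as long as some position increases the dimension. This stops with $|\Lambda|<k$ and $F_\Lambda F_t=F_\Lambda$ for all $t\notin\Lambda$. Hence $F_\Lambda=F_{\{1,\dots,n\}}$, and the restricted family is linearly independent. There are finitely many such restricted families, so their Gram matrices are $\succeq c_kI$ for some $c_k>0$. The remaining positions multiply the Gram matrix entrywise by a positive semi-definite matrix with unit diagonal, which preserves this bound.
\end{proof}

\section{Main Results}\label{sec:main}

We may assume that $\E W_X$ is invertible. For a word $x$, the symbol $W_x$ denotes the tensor product over its letters, and likewise for other single-letter operators. A list decoder is a POVM $\{\Pi_\ell\}$ indexed by sets $\ell$ of at most $L$ messages, and it errs when the transmitted message is not in $\ell$. List sizes $L=L_n\ge1$ are \emph{subexponential} if $\log L_n=o(n)$. For $R>0$, denote by $\underline E_L(R)$ and $\overline E_L(R)$ the lower and upper limits of $-\frac1n\log\eps_{L_n}(n,R)$.

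Put $p=1+s$. For $s>1$, define $q$ and $r$ by $\frac1q=1-\frac1p$ and $\frac1r=\frac12-\frac1p$, and let
\begin{equation}\label{eq:tE0}
\tE_0(s)\triangleq-p\log\max_{f,g}\nn{f_XW_X^{\frac1{2p}}W_Y^{\frac1{2p}}g_Y}_q ,
\end{equation}
where $f_x,g_x\succeq0$ satisfy $\nn{f_X}_r=\nn{g_X}_r=1$. For $0\le s\le1$, let $\tE_0(s)\triangleq E_0(s)$. The associated exponent is $\tE(R)\triangleq\sup_{s\ge0}\{\tE_0(s)-sR\}$.

\begin{theo}\label{theo:converse}
For every classical-quantum channel, $\tE_0\le E_0$, and the following hold.
\begin{itemize}
\item[\textnormal{(a)}] For subexponential list sizes, $\overline E_L(R)\le\tE(R')$ whenever $R'<R$.
\item[\textnormal{(b)}] For each $s>1$, three conditions are equivalent: \textnormal{(i)} the channel is commuting; \textnormal{(ii)} for every $R>0$, some subexponential list sizes give $\overline E_L(R)\ge E_0(s)-sR$; \textnormal{(iii)} $\tE_0(s)=E_0(s)$.
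\item[\textnormal{(c)}] If the channel is not commuting and $R_\infty<R<\Rcr$, there is $\delta>0$ such that $\overline E_L(R)\le E_{\rm sp}(R)-\delta$ for all subexponential list sizes.
\end{itemize}
\end{theo}

\begin{proof}
The idea is that a measurement with short lists and small error cannot account for many small overlaps between codewords. We first set up a way to detect such overlaps.

A \emph{certificate} of length $m$ consists of numbers $\varrho,\varrho'>0$ and operators $\Psi_x,\Psi'_x,k_{xy}$ on $\cH^{\otimes m}$ such that, for all $x,y\in\cX^m$,
\begin{gather}
\Psi_x\Psi_x^\dagger\preceq W_x,\qquad\Psi_x'\Psi_x'^\dagger\preceq W_x,\qquad\|k_{xy}\|\le1,\\
\|\E\,k_{xY}k_{xY}^\dagger\|\le\varrho,\qquad\|\E\,k_{Xy}^\dagger k_{Xy}\|\le\varrho',\qquad\|\hat k\|\le\sqrt{\varrho\varrho'}.
\end{gather}
Here $\hat k$ is the block matrix $(\sqrt{P(x)P(y)}\,k_{xy})_{x,y}$. Put
\begin{equation}
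\mu=\nn{\Psi_X}_2^2,\qquad\mu'=\nn{\Psi'_X}_2^2,\qquad\gamma=\big|\E\Tr[\Psi_Xk_{XY}\Psi_Y'^\dagger]\big| .
\end{equation}
We require $\gamma>0$, and define the \emph{rate} $R_*$ and the \emph{exponent} $E_*$ of the certificate by
\begin{equation}
e^{mR_*}=\sqrt{\mu\mu'}/\gamma,\qquad e^{mE_*}=\sqrt{\varrho\varrho'}/\gamma .
\end{equation}
Both are non-negative, because $\gamma\le\sqrt{\mu\mu'}\min\{1,\sqrt{\varrho\varrho'}\}$ and $\mu,\mu'\le1$. A tensor product of certificates is a certificate, and all five parameters multiply.

\begin{lemm}\label{lemm:cert}
If a certificate has rate $R_*$ and exponent $E_*$, then $\overline E_L(R)\le E_*$ for all $R>R_*$ and all subexponential list sizes.
\end{lemm}

\begin{proof}
Exchanging primed and unprimed data and replacing $k_{xy}$ by $k_{yx}^\dagger$ gives another certificate. By tensoring with it, we may assume $\varrho=\varrho'$ and $\mu=\mu'$. Extra channel uses cannot increase the error for a fixed number of messages, so we may round $n$ up to a multiple of the length. From now on, the symbols refer to the tensor power of length $n$.

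Let $N=\lfloor M/2\rfloor$, and take two disjoint groups of codewords $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$. Since $R>R_*$, we have $L\mu/N=o(\gamma)$, and $N\varrho\ge N\gamma/\mu\ge1$ for large $n$. Let $K$ be the block matrix $(k_{X_iY_j})_{i,j}$. We claim that, outside an event of probability $\beta=e^{-n^2+O(n)}$,
\begin{equation}\label{eq:Knorm}
\|K\|\le2N\varrho+n^2 .
\end{equation}
Apply Lemma~\ref{lemm:chernoff} three times with $t=n^2$. First, $\|\sum_jk_{xY_j}k_{xY_j}^\dagger\|\le2N\varrho+t$ for all words $x$. Second, the block columns $c_j=(\sqrt{P(x)}\,k_{xY_j})_x$ satisfy $\|c_j\|^2\le\varrho$ and $\E c_jc_j^\dagger=\hat k\hat k^\dagger$, so $\|\sum_jc_jc_j^\dagger\|\le2N\varrho^2+\varrho t$. Third, condition on $Y_j$ with these properties. The block rows $K_i$ of $K$ are then independent, with $\|K_i\|^2\le2N\varrho+t$ and $\E K_i^\dagger K_i=(c_j^\dagger c_{j'})_{j,j'}$. Therefore
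\begin{equation}
\|K\|^2\le2N(2N\varrho^2+\varrho t)+(2N\varrho+t)t=(2N\varrho+t)^2 .
\end{equation}

Fix a codebook, and let $\varepsilon$ be the error of its best decoder. By Naimark's theorem we may take $\{\Pi_\ell\}$ to be projective. Form the block row $\Psi=(\Psi_{X_i})_i$ and split it as $\Psi=A+B$, where $A_i=\sum_{\ell\ni i}\Pi_\ell\Psi_{X_i}$. Split $\Psi'=(\Psi'_{Y_j})_j=A'+B'$ in the same way, using the messages of the second group. Then $\|B\|_2^2+\|B'\|_2^2\le M\varepsilon\le3N\varepsilon$. Each list has at most $L$ elements, so the Cauchy--Schwarz inequality gives
\begin{align}
|\Tr AKA'^\dagger|&\le\sum_\ell\sum_{i,j\in\ell}\|\Pi_\ell\Psi_{X_i}\|_2\|\Pi_\ell\Psi'_{Y_j}\|_2\le L\|\Psi\|_2\|\Psi'\|_2,\\
\|AK\|_2^2&=\sum_{\ell,j}\Big\|\sum_{i\in\ell}\Pi_\ell\Psi_{X_i}k_{X_iY_j}\Big\|_2^2\le L\sum_{i,j}\|\Psi_{X_i}k_{X_iY_j}\|_2^2 .
\end{align}
The expectations of the right-hand sides are at most $LN\mu$ and $LN^2\varrho\mu$. The second bound also holds for $\|A'K^\dagger\|_2^2$. Finally, $|\Tr BKB'^\dagger|\le\frac32N\varepsilon\|K\|$, and $\|K\|\le N$ always. Expanding $N^2\gamma=|\E\Tr\Psi K\Psi'^\dagger|$ into four terms and using Eq.~\eqref{eq:Knorm}, we obtain
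\begin{align}
\gamma&\le\frac{L\mu}N+2\sqrt{\frac{3L\mu}N\varrho\,\eps_L}+\frac32(2+n^2)\varrho\,\eps_L+\frac32\beta
\le\frac{4L\mu}N+(4+2n^2)\varrho\,\eps_L+2\beta .
\end{align}
The first and last terms are $o(\gamma)$. Hence $\eps_L\ge e^{-nE_*}/(8+4n^2)$ for large $n$.
\end{proof}

For $s\ge0$, let $\Theta(s)$ be the infimum of $E_*+sR_*$ over all certificates. It is concave and upper semi-continuous. We show that $\Theta\le\tE_0$ by two constructions at large length $m$.

Write $a\gtrsim b$ if $a\ge b/\mathrm{poly}(m)$. For an integer power $u$ of $2$, the \emph{level} $u$ of a positive operator is its spectral projection for $(u/2,u]$. We shall repeatedly split a quantity of size $e^{\pm O(m)}$ according to the levels of operators of norm $e^{O(m)}$. As the dimension is $e^{O(m)}$, the levels below $e^{-Cm}$ together contribute at most half of the quantity when the constant $C$ is large. Only $O(m)$ levels remain, so keeping the best one loses a polynomial factor. Let $W_x=\sum_\lambda\lambda Z_{x,\lambda}$ be the spectral decomposition. Over all $x\in\cX^m$, only polynomially many eigenvalues $\lambda$ occur.

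\emph{Step 1: $\Theta(s)\le E_0(s)$ for $s\ge0$.}
By the triangle inequality for $\|\cdot\|_p$, some $\lambda$ satisfies $\lambda\Tr(\E Z_{X,\lambda})^p\gtrsim e^{-mE_0(s)}$. Hence some level $u$ of $\E Z_{X,\lambda}$, with projection $Q$, satisfies
\begin{equation}
\lambda u^p\Tr Q\gtrsim e^{-mE_0(s)} .
\end{equation}
Now split $\E\Tr[Z_{X,\lambda}Q]\ge\frac u2\Tr Q$ according to the levels of $Z_{x,\lambda}QZ_{x,\lambda}$. We obtain a level $c$, with projections $F_x\preceq Z_{x,\lambda}$, such that $\bar F=\E F_X$ satisfies
\begin{equation}
\tfrac c2F_x\preceq F_xQF_x\preceq cF_x,\qquad Q\bar FQ\preceq uQ,\qquad\Tr Q\bar F\gtrsim u\Tr Q .
\end{equation}
Then $\Psi_x=\Psi'_x=\sqrt\lambda F_x$, $k_{xy}=c^{-1}F_xQF_y$ and $\varrho=\varrho'=u/c$ form a certificate, as $\|\hat k\|=c^{-1}\|Q\bar FQ\|$. Its other parameters obey
\begin{equation}
\mu=\lambda\Tr\bar F\le\frac{2\lambda u}c\Tr Q,\qquad
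\gamma=\frac\lambda c\Tr\bar FQ\bar F\ge\frac{\lambda(\Tr Q\bar F)^2}{c\Tr Q}\gtrsim\frac{\lambda u^2}c\Tr Q .
\end{equation}
Thus $e^{-m(E_*+sR_*)}=(\gamma/\varrho)(\gamma/\mu)^s\gtrsim\lambda u^p\Tr Q$, and we let $m\to\infty$.

\emph{Step 2: $\Theta(s)\le\tE_0(s)$ for $s>1$.}
Take tensor powers of the maximizers $f,g$ in Eq.~\eqref{eq:tE0}. By the triangle inequality, some $\lambda,\lambda'$ satisfy
\begin{equation}
(\lambda\lambda')^{\frac1{2p}}\nn{f_XZ_{X,\lambda}Z_{Y,\lambda'}g_Y}_q\gtrsim e^{-m\tE_0(s)/p}.
\end{equation}
The norm equals that of $|f_XZ_{X,\lambda}|\,|g_YZ_{Y,\lambda'}|$. Split both factors into levels and keep the best pair of levels $u,u'$. Their projections satisfy $F_x\preceq Z_{x,\lambda}$ and $F'_y\preceq Z_{y,\lambda'}$. With $v=\E\Tr F_X$ and $v'=\E\Tr F'_Y$, the normalization of $f$ and $g$ gives $u\le2v^{-1/r}$ and $u'\le2v'^{-1/r}$.

Next keep the best level $\tau$ of $|F_xF'_y|$. Let $U_{xy}$ be the partial isometry in the polar decomposition of $F_xF'_y$, restricted to this level, and let $w=\E\Tr U_{XY}^\dagger U_{XY}$. Since $p/q=s$ and $p/r=(s-1)/2$, taking $p$-th powers gives
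\begin{equation}\label{eq:flat}
\sqrt{\lambda\lambda'}\,\tau^pw^s(vv')^{-\frac{s-1}2}\gtrsim e^{-m\tE_0(s)} .
\end{equation}
The trace of $U_{xy}$ is the sum of the retained singular values, so $\E\Tr U_{XY}\ge\tau w/2$. Split this trace according to the levels of $\E\,U_{xY}U_{xY}^\dagger$ and $\E\,U_{Xy}^\dagger U_{Xy}$. We obtain levels $\varrho,\varrho'$, with projections $H_x\preceq F_x$ and $H'_y\preceq F'_y$, such that $|\E\Tr H_XU_{XY}H'_Y|\gtrsim\tau w$. The numbers $v_1=\E\Tr H_X\le v$ and $v_1'=\E\Tr H'_Y\le v'$ satisfy $\varrho v_1\le2w$ and $\varrho'v_1'\le2w$.

Put $\Psi_x=\sqrt\lambda H_x$, $\Psi'_y=\sqrt{\lambda'}H'_y$ and $k_{xy}=H_xU_{xy}H'_y$. This is a certificate. The only condition that is not immediate is the bound on $\|\hat k\|$. It holds because, for vectors $a_x,b_y$,
\begin{equation}
|\E\langle a_X,k_{XY}b_Y\rangle|\le\E\big[\|U_{XY}^\dagger H_Xa_X\|\,\|U_{XY}H'_Yb_Y\|\big]\le\sqrt{\varrho\varrho'\,\E\|a_X\|^2\,\E\|b_Y\|^2}.
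\end{equation}
Moreover,
\begin{equation}
e^{-m(E_*+sR_*)}=\frac{\gamma^p}{\sqrt{\varrho\varrho'}\,(\lambda v_1\lambda'v_1')^{s/2}}\gtrsim\sqrt{\lambda\lambda'}\,\tau^pw^s(v_1v_1')^{-\frac{s-1}2}.
\end{equation}
As $v_1v_1'\le vv'$, Eq.~\eqref{eq:flat} completes this step.

\emph{Step 3: $\tE_0(s)\le E_0(s)$ for $s>1$, strictly unless the channel is commuting.}
Let
\begin{equation}\label{eq:tilt}
S=\E W_X^{1/p},\qquad\rho_x=S^{s/2}W_x^{1/p}S^{s/2},\qquad\sigma=\E\rho_X=S^p,
\end{equation}
and use the second choice in Lemma~\ref{lemm:interp}, for which $\omega=e^{-E_0(s)}$. There are unitaries $U_x$ with $S^{s/2}W_x^{1/(2p)}=\rho_x^{1/2}U_x$. The operators $f_x=g_x=U_x^\dagger(\rho_x/\omega)^{1/r}U_x$ are admissible in Eq.~\eqref{eq:tE0}. Since $\frac12+\frac1r=\frac1q$, they give
\begin{equation}
f_XW_X^{\frac1{2p}}W_Y^{\frac1{2p}}g_Y=\omega^{-2/r}\,U_X^\dagger K_{2/q}U_Y .
\end{equation}
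Direct calculation shows $\E\Tr K_{2/p}^\dagger K_{2/q}=\omega$. H\"older's inequality and Lemma~\ref{lemm:interp} therefore give $\nn{K_{2/q}}_q\ge\omega^{1/q}$. The maximum in Eq.~\eqref{eq:tE0} is thus at least $\omega^{1/q-2/r}=\omega^{1/p}$. It is strictly larger unless the $\rho_x$ commute. If they do, they commute with $S=\sigma^{1/p}$, and so the $W_x$ commute.

\emph{Step 4: the three assertions.}
Consider the closure of the set of points $(R,E)$ such that $R\ge R_*$ and $E\ge E_*$ for some certificate. Tensor products show that it is convex. It is thus the epigraph of a closed, convex, non-increasing and non-negative function. By Fenchel duality this function is $\Theta^*(R)=\sup_{s\ge0}\{\Theta(s)-sR\}$. Lemma~\ref{lemm:cert} gives
\begin{equation}\label{eq:dual}
\overline E_L(R)\le\Theta^*(R')\qquad\text{for all }R'<R,
\end{equation}
and (a) follows from $\Theta\le\tE_0$.

In (b), Eq.~\eqref{eq:gallager} shows that (i) implies (ii). Under (ii), Lemma~\ref{lemm:cert} gives $E_*\ge E_0(s)-sR_*$ for every certificate. Hence $E_0(s)\le\Theta(s)\le\tE_0(s)$, which yields (iii). Step 3 shows that (iii) implies (i).

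For (c), the function $\Theta^*\le E_{\rm sp}$ is finite, and hence continuous, above $R_\infty$. So $\overline E_L(R)\le\Theta^*(R)$. As $\Theta(s)-sR\to-\infty$, the supremum defining $\Theta^*(R)$ is attained at some $s$. If $s>1$, it is less than $E_{\rm sp}(R)$ by Steps 2 and 3. If $s\le1$, the concavity of $E_0$ and $R<E_0'(1)$ bound it by $E_0(1)-R<E_{\rm sp}(R)$.
\end{proof}

We next locate the rate at which lists begin to help. Put
\begin{equation}
T_{xy}=W_x^{1/4}W_y^{1/4},\qquad D_x=\E\,T_{xY}T_{xY}^\dagger,\qquad\Omega=\E\Tr D_X=e^{-E_0(1)},
\end{equation}
and define
\begin{gather}
h_D=-\frac{\E\Tr[D_X\log D_X]}\Omega,\qquad
h_W=-\frac{\E\Tr[D_X\log W_X]}\Omega,\\
h_T=-\frac{\E\Tr[|T_{XY}|^2\log|T_{XY}|]}\Omega,\qquad
\Rl\triangleq h_D-h_T-\tfrac12h_W .
\end{gather}

\begin{theo}\label{theo:threshold}
A commuting channel has $\Rl=\Rcr$, and every other channel has $0<\Rl<\Rcr$. In both cases the following hold.
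\begin{itemize}
\item[\textnormal{(a)}] If $R>\Rl$, then $\underline E_L(R)=\overline E_L(R)=E_{\rm r}(R)$ for all subexponential list sizes.
\item[\textnormal{(b)}] If $0<R<\Rl$, then $\underline E_2(R)>E_{\rm r}(R)$.
\end{itemize}
\end{theo}

\begin{proof}
We first prepare the decoder for part (b). It discounts any part of the overlaps that can be made diagonally dominant.

\begin{lemm}\label{lemm:two}
Let $W_1,\dots,W_M\succeq0$ act on $\cH$ and have $\nu$ distinct positive eigenvalues in total. For $i\ne j$, let $b_{ij}$ and $b_{ji}$ map $\cH$ into a common space, and suppose that $\sum_{j\ne i}b_{ij}^\dagger b_{ij}\preceq\frac12I$ for all $i$. Then some POVM with lists of size at most two satisfies
\begin{equation}
\sum_i\sum_{\ell\not\ni i}\Tr\Pi_\ell W_i\le74\,\nu^2\sum_{i\ne j}\big\|W_i^{1/4}(I-b_{ij}^\dagger b_{ji})W_j^{1/4}\big\|_2^2 .
\end{equation}
\end{lemm}

\begin{proof}
On $\cG=\bigoplus_i\operatorname{supp}W_i$, define $\Phi v=\sum_iv_i\in\cH$ and
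\begin{equation}
Av=\bigoplus_{i<j}(b_{ij}v_i+b_{ji}v_j)\oplus\bigoplus_i\Big(I-\sum_{j\ne i}b_{ij}^\dagger b_{ij}\Big)^{1/2}v_i .
\end{equation}
Label these summands by the lists $\{i,j\}$ and $\{i\}$. Then $A$ sends $\operatorname{supp}W_i$ into summands whose labels contain $i$, and $\frac12I\preceq A^\dagger A\preceq\frac32I$. The matrix $\Gamma=\Phi^\dagger\Phi-A^\dagger A$ has zero diagonal blocks, and its other blocks are the compressions of $I-b_{ij}^\dagger b_{ji}$.

Let $\lambda_1>\dots>\lambda_\nu$ be the positive eigenvalues, and put $\lambda_{\nu+1}=0$. Let $I_t$ project onto the subspace $\cG_t$ on which $\bigoplus_iW_i$ has eigenvalues at least $\lambda_t$. The numbers $\delta_t=\|I_t\Gamma I_t\|_2$ are non-decreasing in $t$. Gram--Schmidt orthogonalization gives $A=A_0C$, where $A_0$ is an isometry, $C\cG_t=\cG_t$ for all $t$, $\|C\|^2\le\frac32$ and $\|C^{-1}\|^2\le2$. Hence $\Phi_0=\Phi C^{-1}$ satisfies $\|I_t(\Phi_0^\dagger\Phi_0-I)I_t\|_2\le2\delta_t$.

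Enlarge $\cH$ so that $\dim\cH\ge\dim\cG$. Since $|\sqrt u-1|\le|u-1|$, polar decomposition gives isometries $a_t:\cG_t\to\cH$ with $\|\Phi_0|_{\cG_t}-a_t\|_2\le2\delta_t$. By Lemma~\ref{lemm:rotate}, there are unitaries with $U_ta_t|_{\cG_{t-1}}=a_{t-1}$ and $\|U_t-I\|_2\le7\delta_t$. The isometry $a=U_2\cdots U_\nu a_\nu$ restricts to $U_2\cdots U_ta_t$ on $\cG_t$. Therefore $\|(\Phi_0-a)I_t\|_2\le7\nu\delta_t$ for every $t$.

The decoder applies the isometry $Z=A_0a^\dagger\oplus(I-aa^\dagger)$ and measures the label, the extra summand being labelled by the empty list. Since $Z\Phi-A=Z(\Phi_0-a)C$, its total error is at most
\begin{equation}
\sum_t(\lambda_t-\lambda_{t+1})\|(Z\Phi-A)I_t\|_2^2\le74\,\nu^2\sum_t(\lambda_t-\lambda_{t+1})\delta_t^2 .
\end{equation}
In the last sum, the squared entry of $\Gamma$ between eigenvectors with eigenvalues $\lambda$ and $\lambda'$ has weight $\min\{\lambda,\lambda'\}\le\sqrt{\lambda\lambda'}$. This gives the stated bound.
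\end{proof}

We now compare $\Rl$ with $\Rcr$. Take $s=1$ in Eq.~\eqref{eq:tilt}. Then $K_1=U_XT_{XY}U_Y^\dagger$ and $\rho_x=U_xD_xU_x^\dagger$, and
\begin{equation}
\E\Tr K_1^\dagger K_1'=\E\Tr[\rho_X\log\rho_X]-\tfrac12\Tr[\sigma\log\sigma]=-\Omega h_D-\Tr[S^2\log S].
\end{equation}
Differentiating Eq.~\eqref{eq:E0} gives $\Rcr=-\Omega^{-1}\Tr[S^2\log S]-\frac12h_W$. The second inequality in Eq.~\eqref{eq:interp} therefore says that $\Rcr\ge\Rl$, with equality exactly for commuting channels. For a non-commuting channel, the first choice in Lemma~\ref{lemm:interp} with $\rho_x=W_x^{1/2}$ similarly gives
\begin{equation}\label{eq:small}
h_T>\tfrac12h_W .
\end{equation}
The concavity of $A\mapsto-\Tr A\log A$ gives $h_D\ge2h_T$, so $\Rl>0$ in this case.

For (a), insert $f_x=g_x=(D_x/\Omega)^{1/r}$ into Eq.~\eqref{eq:tE0}. This gives $\tE_0(s)\le-s\log\phi(s)$ for $s>1$, where
\begin{equation}
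\phi(s)=\E\Tr\Big|f_XW_X^{\frac1{2p}}W_Y^{\frac1{2p}}f_Y\Big|^q,\qquad\phi(1)=\Omega .
\end{equation}
The map $(A,q)\mapsto\Tr|A|^q$ is continuously differentiable for $q>1$. At $s=1$, the derivatives of $\frac1r$, $\frac1{2p}$ and $q$ are $\frac14$, $-\frac18$ and $-1$. Hence $\phi'(1)=\Omega(h_T-h_D+\frac12h_W-\log\Omega)$, and as $s\searrow1$,
\begin{equation}
\Theta(s)\le\tE_0(s)\le E_0(1)+(s-1)\Rl+o(s-1).
\end{equation}
By Step 1, Eq.~\eqref{eq:CL} and Lemma~\ref{lemm:cert}, we have $\Theta(1)=E_0(1)$. Concavity now yields $\Theta(s)\le E_0(1)+(s-1)\Rl$ for all $s\ge1$. Thus $\Theta^*\le E_{\rm r}$ on $[\Rl,\infty)$. Eq.~\eqref{eq:dual} and the continuity of $E_{\rm r}$ give $\overline E_L(R)\le E_{\rm r}(R)$, and Eq.~\eqref{eq:CL} gives the matching lower bound.

For a commuting channel, (b) follows from Eq.~\eqref{eq:gallager}. Otherwise, by Eq.~\eqref{eq:small}, we can fix $\delta>0$ with $4\delta\le\min\{\Rl-R,\ h_T-\frac12h_W\}$. For words $x,y$ of length $n$, let $F_x$ be the spectral projection of $W_x$ for $[e^{-n(h_W+\delta)},\infty)$, and let $Q_x$ be that of $D_x$ for $[0,e^{-n(h_D-\delta)}]$. Obtain $\widetilde T_{xy}$ from $T_{xy}$ by deleting the singular values outside $[e^{-n(h_T+\delta)},e^{-n(h_T-\delta)}]$. Each of
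\begin{equation}
\frac{\nn{(I-F_X)T_{XY}}_2^2}{\Omega^n},\qquad\frac{\nn{(I-Q_X)T_{XY}}_2^2}{\Omega^n},\qquad\frac{\nn{T_{XY}-\widetilde T_{XY}}_2^2}{\Omega^n}
\end{equation}
is at most the probability that an average of $n$ bounded i.i.d.\ variables deviates by $\delta$ from its mean. The three means are $h_W$, $h_D$ and $h_T$. So each is at most $2e^{-\zeta n}$ for some $\zeta>0$, and the triangle inequality gives
\begin{equation}\label{eq:residual}
\nn{T_{XY}-F_XQ_X\widetilde T_{XY}Q_YF_Y}_2^2\le50\,e^{-\zeta n}\Omega^n .
\end{equation}

Index these operators by the messages of the random code, and put $G_i=Q_iF_iW_i^{-1/4}$. For $i<j$, write $\widetilde T_{ij}=U|\widetilde T_{ij}|$ with $U$ unitary, and set
\begin{equation}
b_{ij}=|\widetilde T_{ij}|^{1/2}U^\dagger G_i,\qquad b_{ji}=|\widetilde T_{ij}|^{1/2}G_j .
\end{equation}
For all $i\ne j$, we then have $W_i^{1/4}b_{ij}^\dagger b_{ji}W_j^{1/4}=F_iQ_i\widetilde T_{ij}Q_jF_j$ and $b_{ij}^\dagger b_{ij}=G_i^\dagger|\widetilde T_{ji}|G_i$. The last operator has norm at most $e^{n(h_W+\delta)/2-n(h_T-\delta)}\le e^{-n\delta}$. Since $|\widetilde T_{ji}|\preceq e^{n(h_T+\delta)}T_{ij}T_{ij}^\dagger$, its expectation given the $i$-th codeword has norm at most
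\begin{equation}
e^{n(h_T+\delta)}\|G_i^\dagger D_iG_i\|\le e^{-n(\Rl-5\delta/2)}\le e^{-n(R+\delta)} .
\end{equation}
By Lemma~\ref{lemm:chernoff} with $t=n^2$, the hypothesis of Lemma~\ref{lemm:two} fails with probability at most $e^{-n^2+O(n)}$. As $\nu$ is polynomial in $n$, that lemma and Eq.~\eqref{eq:residual} give $\underline E_2(R)\ge E_0(1)-R+\zeta=E_{\rm r}(R)+\zeta$.
\end{proof}

Finally, let $W_x=|\psi_x\rangle\langle\psi_x|$ be pure. Let $V$ range over the distributions on pairs $(x,y)$ with $\langle\psi_x|\psi_y\rangle\ne0$. Write $J=D(V\|P\times P)$ for the relative entropy, and $J_1,J_2$ for the relative entropies of the two marginals of $V$ with respect to $P$. Put
\begin{equation}
\Delta=-\sum_{x,y}V(x,y)\log|\langle\psi_x|\psi_y\rangle|,\qquad\kappa(V)=J+\Delta-\tfrac12(J_1+J_2).
\end{equation}

\begin{theo}\label{theo:pure}
For a pure-state channel and $s\ge1$,
\begin{equation}\label{eq:pure}
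\tE_0(s)=\min_V\{J+2\Delta+(s-1)\kappa(V)\}.
\end{equation}
If the list sizes are subexponential and tend to infinity, then $\underline E_L(R)=\overline E_L(R)=\tE(R)$ for every $R>0$ other than $\min_V\kappa(V)$.
\end{theo}

\begin{proof}
For $s>1$, we may take $f_x$ and $g_x$ in Eq.~\eqref{eq:tE0} to be multiples of $W_x$, and regard them as numbers. The Gibbs variational principle gives
\begin{equation}
\log\E\big[f_X^qg_Y^q|\langle\psi_X|\psi_Y\rangle|^q\big]=\max_V\Big\{q\sum_{x,y}V(x,y)\log(f_xg_y)-q\Delta-J\Big\}.
\end{equation}
For fixed $V$, the maximum of the sum over $f,g$ is $(J_1+J_2)/r$. Multiplying by $-s$ proves Eq.~\eqref{eq:pure}. The case $s=1$ is the same principle with $f=g=1$ and $q=2$.

It follows that $\tE$ is infinite below $\min_V\kappa(V)$, and finite and continuous above it. By Theorem~\ref{theo:converse}(a) and Eq.~\eqref{eq:CL}, it remains to prove $\underline E_L(R)\ge\tE_0(s)-sR$ for $s>1$. Fix $\eta>0$ and an integer $k$. Nearly parallel codewords are not diagonally dominant, so we first group them into clusters.

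Let $S=\E W_X$ at length $n$, and call a word $x$ \emph{heavy} if $e^{nR}\langle\psi_x|S|\psi_x\rangle>e^{-3\eta n}$. Jensen's inequality gives $\E\langle\psi_X|S|\psi_X\rangle^s\le\Tr S^{1+s}$. A codeword is therefore heavy with probability at most $e^{-n(E_0(s)-sR-3s\eta)}$.

Let $G_{ij}$ be the inner product of the $i$-th and $j$-th codeword states. Join two non-heavy codewords if $|G_{ij}|>e^{-\eta n}$, and call the connected components \emph{clusters}. By Markov's inequality, a given non-heavy word has at most $e^{-\eta n}$ neighbours in expectation. If the cluster of a codeword has more than $k$ members, then $k$ further codewords can be attached to it one at a time, each to an earlier one. This has probability at most $k!\,e^{-k\eta n}$. We discard the heavy codewords and the clusters with more than $k$ members, and count their messages as errors.

For a pair $i\ne j$ with $G_{ij}\ne0$ and joint type $V$, put
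\begin{equation}
\tau=|G_{ij}|=e^{-n\Delta},\qquad N_a=e^{n(R-J+J_a)},\qquad\hat N_a=\max\{N_a,1\}\qquad(a=1,2).
\end{equation}
Given the $i$-th codeword, the expected number of $j$ forming type $V$ with it is at most $N_1$. Call the pair \emph{good} if $\tau^2\hat N_1\hat N_2\le e^{-2\eta n}$. For good pairs, choose numbers with
\begin{equation}
|\beta_{ij}|^2=\tau\sqrt{\hat N_2/\hat N_1},\qquad\overline{\beta_{ij}}\,\beta_{ji}=G_{ij},
\end{equation}
and put $\beta_{ij}=0$ for all other pairs. Then $|\beta_{ij}|^2\hat N_1\le e^{-\eta n}$. Given the $i$-th codeword, $\sum_j|\beta_{ij}|^2$ is thus a sum of independent terms bounded by $e^{-\eta n}$, with mean at most $\mathrm{poly}(n)e^{-\eta n}$. By Lemma~\ref{lemm:chernoff}, all these sums are at most $c_k/2$, except with probability $e^{-n^2+O(n)}$. Here $c_k$ is the constant of Lemma~\ref{lemm:gram}.

Consider two retained codewords in different clusters. They have $\tau^2\le e^{-2\eta n}$. The Gibbs principle, applied letter by letter, gives $\tau^2N_1\le e^{nR}\langle\psi_x|S|\psi_x\rangle\le e^{-3\eta n}$, where $x$ is the first word. The same bound holds for $\tau^2N_2$. If the pair is not good, we must therefore have $\tau^2N_1N_2>e^{-2\eta n}$, that is, $\kappa(V)<R+\eta$. Let $\Sigma$ be the sum of $|G_{ij}|^2$ over all pairs $i\ne j$ with $\kappa(V)<R+\eta$. By Eq.~\eqref{eq:pure},
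\begin{equation}\label{eq:Sigma}
\frac{\E\Sigma}M\le\sum_{V:\,\kappa(V)<R+\eta}e^{-n(J+2\Delta-R)}\le\mathrm{poly}(n)\,e^{-n(\tE_0(s)-sR-(s-1)\eta)},
\end{equation}
where the sum runs over joint types.

For each retained cluster $\alpha$, let $\widehat W_\alpha$ project onto the span of its states. Choose a basis $\{\psi_i\}_{i\in B_\alpha}$ of this span among the states, with dual basis $\{\chi_i\}$. Then $\widehat W_\alpha=\sum_{i\in B_\alpha}|\chi_i\rangle\langle\psi_i|$, and $\sum_{i\in B_\alpha}|\chi_i\rangle\langle\chi_i|\preceq c_k^{-1}I$ by Lemma~\ref{lemm:gram}. With orthonormal vectors $|\{i,j\}\rangle$, the operators
\begin{equation}
b_{\alpha\alpha'}=\sum_{i\in B_\alpha,\,j\in B_{\alpha'}}\beta_{ij}\,|\{i,j\}\rangle\langle\chi_i|
\end{equation}
satisfy the hypothesis of Lemma~\ref{lemm:two}, and
\begin{equation}
\widehat W_\alpha(I-b_{\alpha\alpha'}^\dagger b_{\alpha'\alpha})\widehat W_{\alpha'}=\sum_{i\in B_\alpha,\,j\in B_{\alpha'}}\big(G_{ij}-\overline{\beta_{ij}}\beta_{ji}\big)|\chi_i\rangle\langle\chi_j| .
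\end{equation}
Apply that lemma to the $\widehat W_\alpha$, with $\nu=1$, and output all members of the named clusters. The lists have size at most $2k$. The states of a cluster sum to at most $k\widehat W_\alpha$, so the error probabilities of the retained messages sum to at most $74kc_k^{-2}\Sigma$. Adding the discarded messages and using Eq.~\eqref{eq:Sigma} and $\tE_0\le E_0$, we find
\begin{equation}
\underline E_{2k}(R)\ge\min\{\tE_0(s)-sR-3s\eta,\ k\eta\}.
\end{equation}
Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

Eq.~\eqref{eq:pure} is a minimum of affine functions of $s$. At $s=1$, its unique minimizer is $V(x,y)\propto P(x)P(y)|\langle\psi_x|\psi_y\rangle|^2$, for which $\kappa(V)=\Rl$. So for pure states $\tE_0$ is concave on $s\ge0$, like $E_0$, but its slope drops from $\Rcr$ to $\Rl$ at $s=1$.

If $\E|\langle\psi_x|\psi_Y\rangle|^q$ does not depend on $x$, then $f=g=1$ is optimal, because $f^qg^q\le\frac12(f^{2q}+g^{2q})$ and $2q\le r$. In this case
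\begin{equation}
\tE_0(s)=-s\log\E\,|\langle\psi_X|\psi_Y\rangle|^{1+\frac1s},\qquad s\ge1 .
\end{equation}
For example, the trine channel has three qubit states with overlaps of modulus $\frac12$. With uniform $P$,
\begin{equation}
E_0(s)=s\log2,\qquad\tE_0(s)=s\log\frac3{1+2^{-1/s}}\quad(s\ge1),\qquad\Rl=\tfrac23\log2 .
\end{equation}
For $\frac23\log2<R<\log2$, Eq.~\eqref{eq:gallager} would predict the exponent $L(\log2-R)$. The true exponent is $\log2-R$ for every $L$. The function $\tE$ becomes infinite below $\log\frac32$, which agrees with the zero-error list capacity found in Ref.~\cite{DGL26}.

The gap can be larger in higher dimensions. The uniform distribution on $d+1$ mutually unbiased bases in prime dimension $d$ has $\Rcr=\log d$ and $\Rl=\frac{d+2}{2d+2}\log d$. For large $d$, lists then bring no gain on almost half of the rates below capacity, although $E_{\rm sp}$ is infinite there.

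\section{Conclusion}\label{sec:conclusion}

The concavity proved in Ref.~\cite{CH16} holds for all $s\ge0$, but the random coding bound that accompanies it classically extends past $s=1$ only for commuting channels. For i.i.d.\ random codes with subexponential lists, we found the exact rate below which lists help on any channel. For pure-state channels and growing lists, we also found the function that replaces $E_0$. For mixed states and $R<\Rl$, we have not shown that $\tE(R)$ is achievable. The exact exponent for a fixed list size below $\Rl$, and the exponent of the best codes, are also not determined here.

\begin{thebibliography}{99}
\bibitem{Gal68} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Gal73} R.~G. Gallager, ``The random coding bound is tight for the average code,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~244--246, 1973.
\bibitem{Mer14} N.~Merhav, ``List decoding---random coding exponents and expurgated exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~6749--6759, 2014.
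\bibitem{BH98} M.~V. Burnashev and A.~S. Holevo, ``On the reliability function for a quantum communication channel,'' \emph{Probl. Inf. Transm.}, vol.~34, pp.~97--107, 1998.
\bibitem{Hol00} A.~S. Holevo, ``Reliability function of general classical-quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp.~2256--2261, 2000.
\bibitem{Ren24} J.~M. Renes, ``Tight lower bound on the error exponent of classical-quantum channels,'' arXiv:2407.11118.
\bibitem{LY24} K.~Li and D.~Yang, ``Reliability function of classical-quantum channels,'' arXiv:2407.12403.
\bibitem{CL25} H.-C. Cheng and P.-C. Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem,'' arXiv:2507.06232.
\bibitem{Dal13} M.~Dalai, ``Lower bounds on the probability of error for classical and classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~8027--8056, 2013.
\bibitem{CH16} H.-C. Cheng and M.-H. Hsieh, ``On the concavity of auxiliary function in classical-quantum channels,'' arXiv:1602.03297.
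\bibitem{FNY06} J.~I. Fujii, R.~Nakamoto and K.~Yanagi, ``Concavity of the auxiliary function appearing in quantum reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~3310--3313, 2006.
\bibitem{DGL26} M.~Dalai, F.~Girardi and L.~Lami, ``Zero-error list decoding for classical-quantum channels,'' arXiv:2601.09786.
\bibitem{BCPT05} E.~G. Boman, D.~Chen, O.~Parekh and S.~Toledo, ``On factor width and symmetric $H$-matrices,'' \emph{Linear Algebra Appl.}, vol.~405, pp.~239--248, 2005.
\bibitem{Li16} K.~Li, ``Discriminating quantum states: the multiple Chernoff distance,'' \emph{Ann. Statist.}, vol.~44, pp.~1661--1679, 2016.
\bibitem{Rus77} B.~Russo, ``On the Hausdorff--Young theorem for integral operators,'' \emph{Pacific J. Math.}, vol.~68, pp.~241--253, 1977.
\bibitem{Hir57} I.~I. Hirschman, ``A note on entropy,'' \emph{Amer. J. Math.}, vol.~79, pp.~152--156, 1957.
\bibitem{Tro12} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.
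\end{thebibliography}

\end{document}
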